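\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bo}{\mathbf{1}}
\newcommand{\MBK}{\mathbf{M}_{\mathrm{BK}}}
\newcommand{\upi}{{\pi_{\mathrm{CK}}}}

\title{A Short Proof of the Finite Horizon Regret Bound for\\
Uniform Bandits of Unknown Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a controller who draws one observation per period from one of
$N \geq 2$ populations, each uniform on an unknown interval, and who wants the
expected total to be large. Cowan and Katehakis proved a finite horizon regret
bound for an index policy in this model, and deduced that the policy is
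asymptotically optimal. We give a short proof of their bound, with smaller
constants. It consists of one sample path inequality and two exact expectations:
the mean of a geometric variable, and a negative moment of the sample range that
is found by symmetry. The same inequality also reduces the remainder in the
upper bound on the regret from $o((\ln n)^{2/3+\beta})$ to $O(1)$.
\end{abstract}

\section{Introduction and Summary}

\subsection{Main Model}
Let $X^i_k$, for $1 \leq i \leq N$ and $k \geq 1$, be independent random
variables, with $X^i_k$ uniform on $[a_i,b_i]$. The controller receives $X^i_k$
on her $k$th visit to population, or bandit, $i$. She does not know the endpoints
$a_i<b_i$. Write
\[
S_i=b_i-a_i,\qquad \mu_i=a_i+\tfrac12 S_i,\qquad
\mu^*=\max_i\mu_i,\qquad \Delta_i=\mu^*-\mu_i .
\]
We call $S_i$ the span of bandit $i$, and we call the bandit optimal when
$\Delta_i=0$.

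A policy $\pi$ selects a bandit $\pi(t)$ in period $t$, using past observations
and possibly independent randomization. If $T^i_\pi(n)$ counts the visits to
bandit $i$ in the first $n$ periods, the regret of $\pi$ is
\begin{equation}\label{eqn:regret}
R_\pi(n)=\sum_{i:\Delta_i>0}\Delta_i\,\bE\big[T^i_\pi(n)\big].
\end{equation}

\subsection{Preliminaries and Background}
A policy is uniformly fast (UF) if, whatever the intervals, its regret is
$o(n^\alpha)$ for every $\alpha>0$. The lower bounds of \citet{lr85} and
\citet{bk96} force the regret of such a policy to grow at least
logarithmically. A policy that always attains the constant in the lower bound is
called asymptotically optimal.

The policy and the theorem treated here are due to \citet{ck15a}. Their proof
divides the visits to a sub-optimal bandit into three classes. For the difficult
class, it integrates the joint density of the sample extremes to bound the
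probability that an optimal bandit is undervalued at a given time and sample
size. This leaves a double series of the form
$\sum_t\sum_s t^{-1-1/s}(1-\alpha)^s$. A separate proposition estimates the
series by cutting it at $s=(\ln t)^p$, comparing both pieces with
$(\ln t)^{-q}$, and choosing numerical values for $p$ and $q$. The proof below
needs none of these steps.

Among related results, \citet{ck15b} obtain the asymptotic statement from a
general theorem on score functionals, again through tail bounds and a series of
this type. Normal bandits are treated by \citet{chk18}. For uniform bandits,
\citet{lcs23} show that Thompson sampling with suitable priors is asymptotically
optimal, and their bound gives a remainder $O((\ln n)^{2/3})$. \citet{r26}
characterizes the models in which some policy attains the lower bound. The last
two papers concern policies other than the one studied here.

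The general plan of our argument is borrowed. Bounding a visit count by the sum of
two random times, one for each bandit in the comparison, is the approach of
\citet[Section 3]{l16}. Solving for the time at which the optimal index passes a
threshold, and summing these times over sample sizes, is the waiting time method
of \citet{ht10,ht15}, applied to UCB indices by \citet{h19}. Honda notes that the
resulting expectation is the main difficulty in non-compact multiparameter
models. Our observation is that, for the present policy, it can be evaluated
exactly once the sample minimum is replaced by the true left endpoint. A
replacement of this kind is used for tail bounds in \citet{ck15b}.

\section{The UCB Policy for Uniform Distributions}

\subsection{The B-K Lower Bound}
For uniform bandits, the constant of \citet{bk96} is
\begin{equation}
\MBK=\sum_{i:\Delta_i>0}\frac{\Delta_i}{\ln(1+2\Delta_i/S_i)},
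\end{equation}
as computed by \citet{ck15a}, and the lower bound reads as follows.

\begin{proposition}\label{prop:lower}
Every UF policy $\pi$ satisfies $\liminf_n R_\pi(n)/\ln n\geq\MBK$.
\end{proposition}

This known result is used only to identify the limit in
Theorem~\ref{thm:optimality}. A proof is included in the Appendix.

\subsection{The Policy}
Let $\hat a^i_s$ and $\hat b^i_s$ be the smallest and the largest of
$X^i_1,\ldots,X^i_s$. For $s\geq3$, define the index
\begin{equation}
u_i(t,s)=\hat a^i_s+\tfrac12\big(\hat b^i_s-\hat a^i_s\big)\,t^{1/(s-2)} .
\end{equation}

\noindent\textbf{Policy UCB-Uniform, $\upi$} \citep{ck15a}.
\begin{itemize}
\item[i)] Use the first $3N$ periods to visit every bandit three times.
\item[ii)] For $t\geq3N$, visit in period $t+1$ any bandit $i$ that maximizes
$u_i\big(t,T^i_\upi(t)\big)$.
\end{itemize}

From here on, $T^i$ stands for $T^i_\upi$. We prove the finite horizon bound
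(Theorem~\ref{thm:finite-time}) and asymptotic optimality
(Theorem~\ref{thm:optimality}). Theorem~\ref{thm:remainder}, on the remainder
term, is a supplement on which neither depends.

\section{The Optimality Theorem and Finite Time Bounds}
Let $S_*$ be the least span among the optimal bandits. The main result is as
follows.

\begin{theorem}\label{thm:finite-time}
For every $i$ with $\Delta_i>0$, choose $\epsilon_i>0$ and $0<\delta_i<S_i$ with
$\epsilon_i+\delta_i<\Delta_i$. Then, for all $n\geq3N$,
\begin{equation}\label{eqn:main}
R_\upi(n)\leq\sum_{i:\Delta_i>0}\Delta_i\left(
\frac{\ln n}{\ln\big(1+2(\Delta_i-\epsilon_i-\delta_i)/S_i\big)}
+\frac{S_i}{\delta_i}+\frac18\,\frac{S_*^3}{\epsilon_i^3}+3\right).
\end{equation}
\end{theorem}

This contains Theorem 1 of \citet{ck15a}, which has $3/8$ and $18$ in place of
$1/8$ and $3$, and which also assumes $\epsilon_i<S_*$. Before the proof we record
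the principal consequence, their Theorem 2.

\begin{theorem}\label{thm:optimality}
The policy $\upi$ is asymptotically optimal: $\lim_n R_\upi(n)/\ln n=\MBK$.
\end{theorem}

\begin{proof}
Divide Eq.~\eqref{eqn:main} by $\ln n$, let $n\to\infty$, and then let
$\epsilon_i,\delta_i\to0$. This gives $\limsup_n R_\upi(n)/\ln n\leq\MBK$ for
every choice of intervals. In particular $\upi$ is UF, and
Proposition~\ref{prop:lower} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite-time}]
Fix a sub-optimal bandit $i$, and write $\epsilon=\epsilon_i$,
$\delta=\delta_i$. Let $*$ denote an optimal bandit of span $S_*$. For $r\geq2$,
let $D_r=(\hat b^*_r-\hat a^*_r)/S_*$ be its normalized sample range, which is
almost surely positive. Put $\rho=\max(0,\,1-2\epsilon/S_*)$ and
\[
L=\frac{\ln n}{\ln\big(1+2(\Delta_i-\epsilon-\delta)/S_i\big)},\qquad
K=\min\{k:X^i_k\leq a_i+\delta\},\qquad
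Z=\sum_{r\geq3}\Big(\frac{\rho}{D_r}\Big)^{r-2}.
\]
We claim that
\begin{equation}\label{eqn:path}
T^i(n)\leq L+K+Z+3 .
\end{equation}
Suppose that $3N\leq t<n$ and that $s=T^i(t)$ exceeds $L+K+Z+2$. Since $s\geq K$
and $s-2>L$,
\[
u_i(t,s)<a_i+\delta+\tfrac12S_i\,n^{1/L}=\mu^*-\epsilon .
\]
On the other hand, for every $r\geq3$ we have
$t\geq s\geq Z\geq(\rho/D_r)^{r-2}$, and so
\[
u_*(t,r)\geq a_*+\tfrac12S_*D_r\,t^{1/(r-2)}
\geq a_*+\tfrac12S_*\rho\geq\mu^*-\epsilon .
\]
Hence bandit $i$ is not visited in period $t+1$. Its count equals $3$ at time
$3N$ and, up to time $n$, cannot increase once it exceeds $L+K+Z+2$. This proves
Eq.~\eqref{eqn:path}.

It remains to take expectations. The variable $K$ is geometric, with
$\bE[K]=S_i/\delta$. For $Z$, fix $r\geq3$ and let $A$ be the event that
$X^*_3,\ldots,X^*_r$ all lie between $X^*_1$ and $X^*_2$. Given $X^*_1$ and
$X^*_2$, this event has probability $D_2^{r-2}$, and on it $D_r=D_2$. Therefore
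$\bE\big[D_r^{-(r-2)}\bo_A\big]=1$. Almost surely, exactly one pair among the $r$
observations encloses all the others, so by symmetry
\begin{equation}\label{eqn:moment}
\bE\big[D_r^{-(r-2)}\big]=\binom r2 .
\end{equation}
The binomial series now gives
\[
\bE[Z]=\sum_{r\geq3}\binom r2\rho^{r-2}=\frac1{(1-\rho)^3}-1
\leq\frac{S_*^3}{8\epsilon^3},
\]
because either $\rho=0$ or $1-\rho=2\epsilon/S_*$. Taking expectations in
Eq.~\eqref{eqn:path} and substituting in Eq.~\eqref{eqn:regret} yields
Eq.~\eqref{eqn:main}.
\end{proof}

\begin{remark}
Eq.~\eqref{eqn:moment} is a moment of the classical $\mathrm{Beta}(r-1,2)$ law of
the uniform range. Its derivation explains why the exponent $1/(r-2)$ suits the
problem. Two observations determine the range, and the other $r-2$ must fall
inside it. The probability that they do so exactly cancels the factor
$D_r^{-(r-2)}$ in the time the index needs to recover.
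\end{remark}

By letting $\epsilon_i$ and $\delta_i$ depend on $n$, \citet{ck15a} bound
$R_\upi(n)-\MBK\ln n$ from above by $O((\ln n)^{3/4})$, and then by
$o((\ln n)^{2/3+\beta})$ for every $\beta>0$. Since $K$ and $Z$ do not depend on
$n$, Eq.~\eqref{eqn:path} gives more. We use the familiar device of first showing
that an optimal bandit is visited often; cf.\ \citet{kkm12}.

\begin{theorem}\label{thm:remainder}
For every fixed choice of intervals, $R_\upi(n)\leq\MBK\ln n+O(1)$.
\end{theorem}

\begin{proof}
Fix admissible values of the $\epsilon_j,\delta_j$ and sum Eq.~\eqref{eqn:path}
over the sub-optimal bandits. This gives a constant $C$ and an integrable random
variable $Y\geq0$ such that
\begin{equation}\label{eqn:coarse}
\sum_{j:\Delta_j>0}T^j(t)\leq C\ln t+Y\qquad\text{for all }t\geq3N .
\end{equation}
Choose $t_0\geq3N$ so that $C\ln t\leq t/4$ for $t\geq t_0$. At any time
$t\geq t_0+4Y$ the sum above is at most $t/2$, so some optimal bandit has had at
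least $t/(2N)$ visits.

Fix a sub-optimal $i$ and $n\geq3N$, and set
\[
\lambda=1+\frac{2\Delta_i}{S_i},\qquad
\ell=\frac{\ln n}{\ln\lambda},\qquad
m=\Big\lceil\frac{\ell}{2N}\Big\rceil,\qquad
\eta=\sum_{j=1}^N\big[(\hat a^j_m-a_j)+(b_j-\hat b^j_m)\big].
\]
Then $0\leq\eta\leq\sum_jS_j$ and $\bE[\eta]=2\sum_jS_j/(m+1)=O(1/\ln n)$.

Let $t+1$ be the period of the last visit to $i$ up to time $n$, and let
$s=T^i(t)=T^i(n)-1$. Suppose that $s\geq\ell+t_0+4Y$. As $t\geq s$, both $i$ and
some optimal bandit $j$ have had at least $m$ visits by time $t$. An index is
never below the midpoint of the sample extremes, so
\[
\hat a^i_m+\tfrac12S_i\,n^{1/(s-2)}\geq u_i(t,s)\geq u_j\big(t,T^j(t)\big)
\geq\mu^*-\tfrac12\big(b_j-\hat b^j_m\big).
\]
Since $\lambda=2(\mu^*-a_i)/S_i$, it follows that
\[
\lambda\leq n^{1/(s-2)}+2\eta/S_i\leq n^{1/(s-2)}e^{2\eta/S_i}.
\]
Taking logarithms gives $s-2\leq\ell+2\eta s/(S_i\ln\lambda)$. Also
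$s\leq C\ln n+Y$, by Eq.~\eqref{eqn:coarse}. Thus, whether or not
$s\geq\ell+t_0+4Y$,
\[
T^i(n)\leq\ell+t_0+4Y+3+\frac{2\eta\,(C\ln n+Y)}{S_i\ln\lambda}.
\]
Every term after $\ell$ has expectation bounded in $n$, and
Eq.~\eqref{eqn:regret} gives the theorem.
\end{proof}

\appendix
\section{Additional Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
This is the change of measure of \citet{lr85} and \citet{bk96}, which for uniform
laws amounts to conditioning. Fix a sub-optimal $i$, a number
$\theta>1+2\Delta_i/S_i$ and $0<\gamma<1$. Let
$m=\lfloor\gamma\ln n/\ln\theta\rfloor$. Write $\bP'$ and $\bE'$ for the model in
which the interval of bandit $i$ is changed to $[a_i,a_i+\theta S_i]$. There $i$
is the only optimal bandit, so $\bE'[n-T^i_\pi(n)]=o(n^{1-\gamma})$ because $\pi$
is UF.

The event $\{T^i_\pi(n)\leq m\}$ depends on the outcomes of bandit $i$ only
through $X^i_1,\ldots,X^i_m$. Under $\bP'$ these all fall in $[a_i,b_i]$ with
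probability $\theta^{-m}\geq n^{-\gamma}$, and given that they do, they have their
original law. By this and Markov's inequality, for large $n$,
\[
\bP\big(T^i_\pi(n)\leq m\big)\leq n^\gamma\,\bP'\big(T^i_\pi(n)\leq m\big)
\leq n^\gamma\,\frac{\bE'[n-T^i_\pi(n)]}{n-m}=o(1).
\]
Hence $\liminf_n\bE[T^i_\pi(n)]/\ln n\geq\gamma/\ln\theta$. Let $\gamma\to1$ and
$\theta\to1+2\Delta_i/S_i$, and apply Eq.~\eqref{eqn:regret}.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Burnetas and Katehakis(1996)]{bk96}
A.~N. Burnetas and M.~N. Katehakis. 1996.
Optimal adaptive policies for sequential allocation problems.
\emph{Advances in Applied Mathematics} 17(2):122--142.

\bibitem[Cowan et~al.(2018)]{chk18}
W.~Cowan, J.~Honda and M.~N. Katehakis. 2018.
Normal bandits of unknown means and variances.
\emph{Journal of Machine Learning Research} 18. arXiv:1504.05823.

\bibitem[Cowan and Katehakis(2015a)]{ck15a}
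W.~Cowan and M.~N. Katehakis. 2015a.
An asymptotically optimal policy for uniform bandits of unknown support.
arXiv:1505.01918.

\bibitem[Cowan and Katehakis(2015b)]{ck15b}
W.~Cowan and M.~N. Katehakis. 2015b.
Sequential experimentation under generalized ranking.
arXiv:1510.02041.

\bibitem[Honda(2019)]{h19}
J.~Honda. 2019.
A note on KL-UCB+ policy for the stochastic bandit.
arXiv:1903.07839.

\bibitem[Honda and Takemura(2010)]{ht10}
J.~Honda and A.~Takemura. 2010.
An asymptotically optimal bandit algorithm for bounded support models.
\emph{Proceedings of COLT 2010}, 67--79.

\bibitem[Honda and Takemura(2015)]{ht15}
J.~Honda and A.~Takemura. 2015.
Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards.
\emph{Journal of Machine Learning Research} 16:3721--3756.

\bibitem[Kaufmann et~al.(2012)]{kkm12}
E.~Kaufmann, N.~Korda and R.~Munos. 2012.
Thompson sampling: an asymptotically optimal finite time analysis.
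arXiv:1205.4217.

\bibitem[Lai and Robbins(1985)]{lr85}
T.~L. Lai and H.~Robbins. 1985.
Asymptotically efficient adaptive allocation rules.
\emph{Advances in Applied Mathematics} 6(1):4--22.

\bibitem[Lattimore(2016)]{l16}
T.~Lattimore. 2016.
Regret analysis of the anytime optimally confident UCB algorithm.
arXiv:1603.08661.

\bibitem[Lee et~al.(2023)]{lcs23}
J.~Lee, C.-K. Chiang and M.~Sugiyama. 2023.
The choice of noninformative priors for Thompson sampling in multiparameter
bandit models. arXiv:2302.14407.

\bibitem[Ramdas(2026)]{r26}
A.~Ramdas. 2026.
Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic
e-values. arXiv:2612.15875.

\end{thebibliography}

\end{document}
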